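# Four Gaussian Moments per Scatterer: The Limits of Point Cloud Registration via Generalized Method of Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse radar point clouds can be registered without correspondences by matching Gaussian moments at finitely many centers. It has been claimed that any four non-coplanar centers make this estimator consistent. We ask how many centers are needed to identify the pose, up to symmetry, of every scene of $K$ weighted point scatterers. For fixed centers with a common width matrix, the minimum lies between $4K-O(K^{2/3})$ and $4K+6$. The lower bound holds for every placement and every width: we construct an asymmetric scene whose moments are unchanged by a nontrivial rotation. Under isotropic Gaussian noise, this rules out consistency on all such scenes for any estimator that sees the target only through these moments. If the centers may depend continuously on the target scene, then $K$ centers are necessary, and for isotropic kernels they are sufficient. For isotropic kernels, placing $5\le\kappa<K$ centers by $k$-means also fails on some scene.

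## 1. Introduction

A 4D millimeter wave radar describes its surroundings by sparse and noisy returns. Two scans seldom contain the same points, so it is attractive to align their distributions. Li et al. [1] do this with the Generalized Method of Moments [2]. They average $\kappa$ Gaussian radial basis functions over each cloud and minimize the squared difference between the averages. The work per iteration is proportional to $\kappa$, so one would like to know how small $\kappa$ can be.

Kernel correlation and related methods [3, 4, 5] compare the entire smoothed distributions. For isotropic Gaussian kernels, the Cauchy–Schwarz inequality shows that their population objectives are optimal only at correct alignments. However, this argument does not cover an arbitrary finite set of features, which is what the faster methods [1, 6] use.

For finitely many features, Theorem 1 of [1] asserts consistency for every distribution once the centers are not coplanar. Four centers would then always be enough. The uniqueness step of that proof infers almost sure equality of two functions from equality of their integrals, which is not valid. Symmetric scenes are obvious counterexamples, but no method can determine their pose uniquely. The substantive question is how many centers exclude all *other* ambiguities.

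Dimension counting gives upper bounds [7, 8]. In particular, Amir et al. [8] show that $8K+1$ Gaussian moments with generic centers and widths determine every signed measure with $K$ atoms in $\mathbb R^3$. They also give a lower bound of $4K$ for that reconstruction problem. In the neighboring problem of camera pose estimation, fourteen moments identify the pose of almost every known model with at least twenty points [9]. Nevertheless, these results give no lower bound for registration that grows with $K$. Registration only has to distinguish a scene from its rigid copies, which form a family of dimension at most six. For pure translations, the three coordinates of the mean suffice for every $K$.

We show that rotations change the answer. This work makes three contributions.

- **An asymptotically sharp bound for fixed centers.** For any common width matrix and any $\kappa\le 4K-CK^{2/3}$ centers, where $C$ is an absolute constant, some asymmetric scene of $K$ weighted scatterers has a wrong pose with zero population loss. Almost every choice of $4K+6$ centers excludes all such poses. Hence optimized placement saves only a vanishing fraction of the centers over random placement.
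- **A statistical obstruction.** Under isotropic Gaussian noise and with fixed centers, such a wrong pose defeats every estimator based on the source cloud and the empirical target moments. Changing the weights, the loss or the optimizer cannot remove it.
- **The exact bound for continuous adaptive placement.** A rule that chooses the centers continuously from the target scene needs at least $K$ of them. For isotropic kernels, putting a center on each scatterer attains this bound, whereas $k$-means with $5\le\kappa<K$ centers fails on some scene.

The main result is the lower bound for every placement. Its proof uses a leading-exponent argument in the spirit of Draisma's tropical method [10]. It also uses the stationarity argument of Blomenhofer and Casarotti [11], who trace that argument to Ådlandsvik and Nenashev. The upper bound $4K+6$ applies the known dimension count of [7, 8].

## 2. Problem formulation

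A *scene* is a probability measure $\nu=\sum_{i=1}^K w_i\delta_{p_i}$ with distinct $p_i\in\mathbb R^3$ and $w_i>0$. Let $\mathcal S_K$ be the set of scenes. For $g\in \mathrm{SE}(3)$, write $g\nu=\sum_i w_i\delta_{gp_i}$. The scene is *asymmetric* if $g\nu=\nu$ only for $g=\mathrm{Id}$.

The returns have distribution $\mu=\nu*\mathcal N(0,\sigma^2I_3)$, where $\sigma\ge0$. As in [1], the target cloud consists of $M$ independent samples from $\mu$. The source cloud consists of $N$ further independent samples, moved by the inverse of the true transformation $T_0$. The kernels are
$$
\phi_c(x)=e^{-(x-c)^\top\Sigma^{-1}(x-c)},\qquad c\in\mathcal C,
$$
where $\Sigma$ is positive definite and $\mathcal C$ is a set of $\kappa\ge1$ centers.

Put $A=(\Sigma+2\sigma^2I_3)^{-1}$. By Gaussian convolution, $\mathbb E_\mu[\phi_c]$ is a fixed positive multiple of
$$
m_c(\nu):=\sum_i w_i\psi_c(p_i),\qquad \psi_c(p):=e^{-(p-c)^\top A(p-c)}.
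$$
Consequently, the population loss of a candidate transformation $T$ is proportional to
$$
\sum_{c\in\mathcal C}\big(m_c(g\nu)-m_c(\nu)\big)^2,\qquad g=T\circ T_0^{-1}.
$$
We call $g$ a *ghost* of $\nu$ if
$$
g\nu\ne\nu\qquad\text{and}\qquad m_c(g\nu)=m_c(\nu)\quad\text{for all }c\in\mathcal C. \tag{1}
$$
Condition (1) is unchanged when all weights are multiplied by the same positive number, so we may normalize a scene after constructing it.

For an asymmetric scene without ghosts, the population loss vanishes only at $T_0$. The standard consistency argument [1, 2] then applies on a compact parameter set containing $T_0$. We seek the smallest number $\kappa^*(K,A)$ of fixed centers for which no scene in $\mathcal S_K$ has a ghost.

## 3. Registration with fixed centers

We first show that a ghost prevents consistency. We then prove two rank estimates and use them to deform a stack of regular polygons into an asymmetric scene with a ghost. The bounds on $\kappa^*$ follow at the end of the section. Throughout, we use the fact that a nonzero real analytic function on Euclidean space vanishes only on a null set.

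### 3.1. Ghosts and inconsistency

We need Prokhorov's theorem in the following form; see [12]. Suppose that i.i.d. random vectors have a finite nonsingular covariance and that one of their partial sums has a density. Then their centered and normalized sums converge in total variation to the Gaussian limit.

**Lemma 1.** *Let $\sigma>0$, and let $g$ be a ghost of $\nu$. Consider the instance with target scene $\nu$ and $T_0=\mathrm{Id}$, and the instance with target scene $g\nu$ and $T_0=g$. No estimator based on the source cloud and the $\kappa$ empirical target moments converges in probability to $T_0$ in both instances as $M,N\to\infty$.*

*Proof.* The source clouds have the same law. By (1), the target feature vectors $\Phi(y)=(\phi_c(y))_{c\in\mathcal C}$ have the same mean.

No nontrivial linear combination of the $\phi_c$ is constant. Since both target distributions have positive densities, both covariances of $\Phi(y)$ are nonsingular. For the same reason, the partial derivatives of $\Phi$, taken over all points, span $\mathbb R^\kappa$. The analytic map $(y_1,\dots,y_\kappa)\mapsto\sum_j\Phi(y_j)$ is therefore a submersion almost everywhere, so this sum has a density.

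After the same centering and scaling, the two empirical moment vectors converge in total variation to nondegenerate Gaussians. The total variation distance between the two laws of the estimator's input thus tends to a number below one. Consistency in both instances would force it to tend to one. ∎

### 3.2. Two rank estimates

Special placements of the centers can make the moment equations dependent, so counting unknowns does not prove that a ghost exists. The next two lemmas control these dependencies. For a family of vectors $(v_c)$, write $\operatorname{rk}_v(S)=\dim\operatorname{span}\{v_c:c\in S\}$.

The first lemma will be applied to the vertices of one polygon.

**Lemma 2.** *Let $I$ be finite, and let $v_c\in\mathbb R^r$, $c\in I$, where $r\le4$. Assume that*
$$
|S|\le s\operatorname{rk}_v(S)\qquad\text{for all }S\subseteq I. \tag{2}
$$
*Let $b_{jc}$, $1\le j\le n$, be real numbers such that $c\mapsto b_{jc}-b_{j'c}$ is injective whenever $j\ne j'$. Then there is $\tau>0$ for which the vectors*
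$$
U_c=(e^{\tau b_{1c}}v_c,\dots,e^{\tau b_{nc}}v_c)\in\mathbb R^{rn}
$$
*satisfy $|S|\le(s/n+15n)\operatorname{rk}_U(S)$ for all $S\subseteq I$.*

*Proof.* Let $\mathcal E$ be the integral domain of finite real exponential sums $\sum_k a_ke^{\gamma_k\tau}$. The *degree* of a nonzero element is its largest exponent with a nonzero coefficient. Choose $\tau>0$ outside the zeros of those minors of the matrix $(U_c)$ that are not identically zero. Ranks at this value equal ranks over the fraction field of $\mathcal E$.

Fix $S$, and put $\rho=\operatorname{rk}_U(S)$ and $n'=\min(n,\rho+1)$. We delete elements from $S$ in rounds. Let $S'$ be the current set, let $V=\operatorname{span}\{v_c:c\in S'\}$, and let $k=\dim V$.

Suppose that $n'k>\rho$. In a basis of $V$, the first $n'$ blocks of the columns $U_c$, $c\in S'$, form a matrix with $n'k$ rows and rank at most $\rho$. Its rows are dependent over $\mathcal E$. Hence there are real linear maps $\ell_j:V\to\mathcal E$, not all zero, such that
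$$
\sum_{j=1}^{n'}\ell_j(v_c)e^{\tau b_{jc}}=0\quad\text{in }\mathcal E,\qquad c\in S'.
$$
For each $j$, the nonzero elements of $\ell_j(V)$ have at most $k$ different degrees, because elements of different degrees are linearly independent.

If some $\ell_j(v_c)$ is nonzero, the largest degree among the summands must occur twice. Thus, for some $j<j'$,
$$
b_{jc}-b_{j'c}=\deg\ell_{j'}(v_c)-\deg\ell_j(v_c).
$$
By injectivity, there are at most $k^2n'(n'-1)/2$ such elements $c$. Delete them. The remaining vectors lie in the proper subspace $\bigcap_j\ker\ell_j$ of $V$, so $k$ decreases.

The process stops with $n'k\le\rho$. The total number of deleted elements is at most
$$
(16+9+4+1)\,n'(n'-1)/2\le15n\rho.
$$
If $k=0$, then $S'$ is empty by (2). Otherwise $n'\le\rho$, which forces $n'=n$, and (2) gives $|S'|\le sk\le s\rho/n$. ∎

The second lemma will be applied to copies of that polygon at different heights. Its proof adapts the stationarity argument of [11, Lemma 3.2] to a diagonal group action.

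**Lemma 3.** *Let $I$ be finite and let $B$ be a positive integer. Suppose that vectors $U_c\in\mathbb R^D$, $c\in I$, satisfy $|S|\le B\operatorname{rk}_U(S)$ for all $S\subseteq I$. For distinct real numbers $\lambda_c$, define*
$$
V_h=\{(e^{h\lambda_c}z^\top U_c)_{c\in I}:z\in\mathbb R^D\}.
$$
*Then $V_{h_1}+\dots+V_{h_{B+D}}=\mathbb R^I$ for some real numbers $h_1,\dots,h_{B+D}$.*

*Proof.* For $\mathbf h\in\mathbb R^k$, write $V(\mathbf h)=\sum_iV_{h_i}$. Let $G_k$ be the set where this space has maximal dimension. It is open and has null complement, and $V(\mathbf h)$ varies continuously on it. With $E_t=\operatorname{diag}(e^{t\lambda_c})$, we have $E_tV_h=V_{h+t}$. Hence $G_k$ is invariant under a common shift of all coordinates.

The dimension of $V_h\cap V(\mathbf h)$ takes a constant value $a_k$ for almost every $(h,\mathbf h)\in\mathbb R\times\mathbb R^k$. The integers $a_k$ are nondecreasing and lie in $[0,D]$. Therefore $a_k=a_{k+1}$ for some $B\le k\le B+D$. Fix this $k$.

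For almost every choice of heights, adding a $(k+1)$-st height to $\mathbf h$ leaves $V_h\cap V(\mathbf h)$ unchanged. So does subsequently removing any one of the $k+1$ heights. Replacing the heights one at a time gives
$$
V_h\cap V(\mathbf h)=V_h\cap V(\mathbf h')
$$
for almost every $(h,\mathbf h,\mathbf h')$. By Fubini's theorem and continuity on $G_k$,
$$
V_h\cap V(\mathbf h)\subseteq W:=\bigcap_{\mathbf h'\in G_k}V(\mathbf h')
\qquad\text{for almost every }(h,\mathbf h). \tag{3}
$$
The space $W$ is invariant under $E_1$, whose diagonal entries are distinct. Hence $W$ is the kernel of a coordinate projection $\pi:\mathbb R^I\to\mathbb R^S$.

For almost every $(k+1)$-tuple, the sum of the spaces $\pi V_{h_i}$ is direct. Indeed, suppose that $z_i\in V_{h_i}$ and $\sum_i z_i\in W$. The sum of any $k$ of these spaces contains $W$, so each $z_i$ lies in the sum of the other $k$ spaces. Then (3) gives $z_i\in W$.

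Each $\pi V_{h_i}$ has dimension $\operatorname{rk}_U(S)$. Consequently,
$$
(k+1)\operatorname{rk}_U(S)\le|S|\le B\operatorname{rk}_U(S).
$$
Since $k\ge B$, the set $S$ is empty. Thus $V(\mathbf h)=\mathbb R^I$ on $G_k$, and we may append arbitrary heights to reach $B+D$. ∎

### 3.3. Scene design

Now let the centers and $A$ be arbitrary. Fix a prime $q\ge5$, and put
$$
s=\lfloor\kappa/4\rfloor+1,\qquad n=q-3,\qquad L=\lceil s/n\rceil+19n,\qquad \omega=e^{2\pi\mathrm i/q}. \tag{4}
$$

We encode changes of a scatterer by affine functions. For an affine function $\beta$ on $\mathbb R^3$, let $d(\beta)=\tfrac12A^{-1}\nabla\beta$. Replace a scatterer with position $p$ and weight $e^\alpha$ by one with
$$
p'=p+d(\beta),\qquad \alpha'=\alpha+\beta(p)+d(\beta)^\top A\,d(\beta). \tag{5}
$$
Expanding the quadratic form gives the exact identity
$$
e^{\alpha'}\psi_c(p')=e^{\beta(c)}\,e^\alpha\psi_c(p). \tag{6}
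$$
In particular, a center at which $\beta$ vanishes cannot detect the change.

We use this to handle lines and planes that contain many centers. For a linear space $\mathcal F$ of affine functions, let $Z(\mathcal F)$ be the set of centers at which all its members vanish. Choose $\mathcal F$ to maximize
$$
|Z(\mathcal F)|+s\dim\mathcal F.
$$
The zero space has value $\kappa$, while the full space has value $4s>\kappa$. Hence $r:=\dim\mathcal F\ge1$.

Let $I=\mathcal C\setminus Z(\mathcal F)$, and let $v_c\in\mathbb R^r$ list the values at $c$ of a basis of $\mathcal F$. For $S\subseteq I$, the members of $\mathcal F$ that vanish on $S$ form a subspace of codimension $\operatorname{rk}_v(S)$. This subspace has at least $|S|$ additional common zeros among the centers. By maximality, (2) holds. In particular, $|I|\le rs$.

The deformation parameters will lie in the space
$$
\mathcal B=\Big\{(f_{lj})\in\mathcal F^{L\times q}:\ \sum_{j=1}^qf_{lj}=0,\ \ \sum_{j=1}^q\omega^jf_{lj}=0\ \text{ for every }l\Big\}.
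$$
Three distinct points of a circle are affinely independent. Thus the entries with $j\le n$ are free, and the last three entries of each row are fixed linear combinations of them. Therefore
$$
\dim\mathcal B=rLn>rs\ge|I|. \tag{7}
$$

**Lemma 4.** *There are a unit vector $u$ and a nonzero $f^*\in\mathcal F$ with $u^\top d(f^*)=0$ that have the following property. Let $R$ be the rotation through $2\pi/q$ about $u$. For almost every $(o,x_1,\dots,x_L)\in(\mathbb R^3)^{L+1}$, the linear map*
$$
J:\mathcal B\to\mathbb R^I,\qquad (Jf)_c=\sum_{l=1}^L\sum_{j=1}^q\psi_c(o+R^jx_l)f_{lj}(c)
$$
*is surjective.*

*Proof.* Put $\xi_c=2Ac$. We first find $u$, $f^*$ and points $x_l=\tau_la+h_lu$, where $a\perp u$ is a unit vector and $\tau_l>0$, such that
$$
(J_\infty f)_c:=\sum_{l=1}^L\sum_{j=1}^ne^{\xi_c^\top R^jx_l}f_{lj}(c)
$$
defines a surjection onto $\mathbb R^I$. There are two cases.

*Case $r\ge2$.* Choose $u$ neither parallel nor perpendicular to any difference $\xi_c-\xi_{c'}$ with $c\ne c'$. The single linear condition $u^\top d(f^*)=0$ has a nonzero solution in $\mathcal F$.

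For distinct $j,j'\le n$, the map $R^j-R^{j'}$ is invertible on $u^\perp$. We can therefore choose a unit vector $a\perp u$ such that
$$
(\xi_c-\xi_{c'})^\top(R^j-R^{j'})a\ne0\qquad(c\ne c',\ j\ne j').
$$
Apply Lemma 2 with $b_{jc}=\xi_c^\top R^ja$. Then apply Lemma 3 with $\lambda_c=\xi_c^\top u$, $B=\lceil s/n\rceil+15n$ and $D=rn$. For $x_l=\tau a+h_lu$, row $l$ of $f$ contributes exactly $V_{h_l}$ to the image of $J_\infty$. Since $B+D\le L$, suitable heights make $J_\infty$ surjective.

*Case $r=1$.* Let $f^*$ span $\mathcal F$. It is nonzero at every point of $I$. Choose $u\perp d(f^*)$ parallel to none of the differences $\xi_c-\xi_{c'}$. Identify $u^\perp$ with $\mathbb C$ so that $R$ acts as multiplication by $\omega$. Let $z_c$ be the complex conjugate of the projection of $\xi_c$ onto $u^\perp$. The $z_c$ are distinct.

Take $x_l=l\zeta$, where $\zeta\in\mathbb C$. Then $\xi_c^\top R^jx_l=\operatorname{Re}(\zeta l\omega^jz_c)$. By (7), we can select $|I|$ distinct numbers $y_k$ among the $l\omega^j$ with $j\le n$. Consider the entire function
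$$
\Delta(\zeta,\zeta')=\det\big[\exp\big((\zeta y_kz_c+\zeta'\bar y_k\bar z_c)/2\big)\big]_{k,c}.
$$
The leading Taylor coefficient of $\Delta(\zeta,0)$ is a nonzero multiple of the product of the Vandermonde determinants of $(y_k)$ and $(z_c)$. So $\Delta\not\equiv0$. A nonzero entire function cannot vanish at all points $(\zeta,\bar\zeta)$. Hence $J_\infty$ is surjective for some $\zeta\ne0$, and we take $a=\zeta/|\zeta|$.

It remains to pass from $J_\infty$ to $J$. We have
$$
\psi_c(o+x)=\psi_c(o)\,e^{\xi_c^\top x}\,Q(x),\qquad Q(x):=e^{-2o^\top Ax-x^\top Ax}.
$$
Take $o=tA^{-1}R^{q-1}a$, so that
$$
o^\top AR^jx_l=t\tau_l\cos\big(2\pi(j+1)/q\big).
$$
The cosine is strictly larger at each of $j=q-2,q-1,q$ than at any $j\le n$. Consequently,
$$
Q(R^kx_l)/Q(R^jx_l)\longrightarrow0\qquad(j\le n<k\le q,\quad t\to\infty).
$$
Write $J$ in the free coordinates of $\mathcal B$. Divide its row $c$ by $\psi_c(o)$, and divide the columns belonging to $f_{lj}$ by $Q(R^jx_l)$. The resulting matrix tends to $J_\infty$, so $J$ is surjective for large $t$.

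Thus some $|I|\times|I|$ minor of $J$ is a nonzero analytic function of $(o,x_1,\dots,x_L)$. This proves the lemma. ∎

We next turn this linear statement into exact equality of the moments.

**Lemma 5.** *If $K\ge Lq+2$, then every open ball contains an asymmetric scene in $\mathcal S_K$ that has a rotation through $2\pi/q$ as a ghost.*

*Proof.* Take $u$, $f^*$ and $R$ from Lemma 4. Choose $(o,x_1,\dots,x_L)$ so that $J$ is surjective and the ball contains $o$ and all points $o+R^jx_l$. By avoiding further null sets, we can also require that:

- no $x_l$ is parallel to $u$;
- the heights $u^\top x_l$ are distinct;
- $f^*(o_l)\ne0$ for every $l$, where $o_l=o+(u^\top x_l)u$.

Let $g(x)=o+R(x-o)$.

*Step 1: closing the polygons.* Given $f\in\mathcal B$ and real numbers $y_l$, put $\beta_{lj}=f_{lj}+y_lf^*$. Start with $(p_{l0},\alpha_{l0})=(o+x_l,0)$. For $j=1,\dots,q$, obtain $(p_{lj},\alpha_{lj})$ by applying (5), with $\beta=\beta_{lj}$, to $(gp_{l,j-1},\alpha_{l,j-1})$.

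Since $g^q=\mathrm{Id}$,
$$
p_{lq}-p_{l0}=\sum_jR^{-j}d(f_{lj})+y_l\sum_jR^{-j}d(f^*).
$$
Each of $R^{j}$ and $R^{-j}$ is a combination of three fixed matrices with coefficients $1$, $\cos(2\pi j/q)$ and $\sin(2\pi j/q)$. The first sum therefore vanishes by the definition of $\mathcal B$. The second sum equals $q\,uu^\top d(f^*)=0$. Thus $p_{lq}=p_{l0}$ exactly.

The same decomposition gives $\sum_jf_{lj}(o+R^jx_l)=0$. Hence
$$
\alpha_{lq}=q\,f^*(o_l)\,y_l+O(\|f\|^2+y_l^2).
$$
By the implicit function theorem, there are smooth functions $y_l(f)=O(\|f\|^2)$, defined near $f=0$, for which $\alpha_{lq}=0$. With these choices, both the positions and the weights return to their starting values.

*Step 2: matching the moments.* Define
$$
\nu_f=\sum_{l=1}^L\sum_{j=1}^qe^{\alpha_{lj}}\delta_{p_{lj}}.
$$
By Step 1 and (6),
$$
m_c(\nu_f)-m_c(g\nu_f)=\sum_{l,j}e^{\alpha_{l,j-1}}\psi_c(gp_{l,j-1})\big(e^{\beta_{lj}(c)}-1\big). \tag{8}
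$$
For $c\in Z(\mathcal F)$, the right side vanishes identically. For $c\in I$, it defines a smooth map into $\mathbb R^I$ that vanishes at $f=0$ and has derivative $J$ there. Since $J$ is surjective, (7) shows that the zero set near the origin is a manifold of positive dimension. Fix a sufficiently small nonzero $f$ on it.

Suppose that $g\nu_f=\nu_f$. The scatterers are close to the distinct points $o+R^jx_l$, so we must have
$$
(p_{lj},\alpha_{lj})=(gp_{l,j-1},\alpha_{l,j-1})\qquad\text{for all }l,j.
$$
By (5), every $\beta_{lj}$ is zero. Summing over $j$ gives $y_l=0$, and then $f=0$, a contradiction. Thus $g$ is a ghost.

*Step 3: excluding symmetries.* Add $K-Lq\ge2$ scatterers on the axis of $g$, inside the ball. Give them distinct weights larger than all the others, and normalize. These scatterers are fixed by $g$, so $g$ remains a ghost.

Every symmetry of the scene fixes the added scatterers and is therefore a rotation about the same axis. It preserves heights, so it permutes the $q$ scatterers with $l=1$. These lie off the axis, so the symmetry group acts freely on them and its order divides the prime $q$. If its order were $q$, it would contain $g$. The group is therefore trivial. ∎

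### 3.4. The number of centers

**Theorem 1 (Four moments per scatterer).** *There is an absolute constant $C$ such that, for every $K\ge1$ and every positive definite $A$,*
$$
\max\{2K,\ 4K-CK^{2/3}\}\ \le\ \kappa^*(K,A)\ \le\ 4K+6.
$$
*More precisely:*

*(a) For every choice of $\kappa\le4K-CK^{2/3}$ centers, every open ball contains an asymmetric scene in $\mathcal S_K$ with a ghost. The ghost can be taken to be a rotation through at most $2\pi K^{-1/3}$.*

*(b) For almost every choice of $\kappa\ge4K+6$ centers, no scene in $\mathcal S_K$ has a ghost.*

*(c) For almost every choice of $\kappa\le4K-5$ centers, some scene in $\mathcal S_K$ has a ghost.*

*(d) If the $\psi_c$ are replaced by any $\kappa<2K$ fixed continuous functions, some scene in $\mathcal S_K$ has a ghost.*

*Proof.* (a) By Bertrand's postulate, there is a prime $q$ with $K^{1/3}+4\le q\le2K^{1/3}+8$. Since $\kappa<4K$, we have $s\le K$. By (4),
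$$
Lq+2\le s+\frac{3s}{n}+(19n+1)(n+3)+2\le\frac\kappa4+C_0K^{2/3}
$$
for an absolute constant $C_0$. Take $C=4C_0$ and apply Lemma 5.

(b) We follow the dimension count of [7, 8]. After labeling the scatterers, the pairs $z=(\nu,g)$ with $g\nu\ne\nu$ form a manifold of dimension $3K+(K-1)+6=4K+5$. The function
$$
F(z,c)=m_c(g\nu)-m_c(\nu)
$$
is analytic in $c$. It is not identically zero in $c$, since distinct translates of a Gaussian are linearly independent.

At any zero $(z,c)$, some partial derivative $H$ of $F$ with respect to $c$, possibly of order zero, therefore satisfies $H=0$ and $\nabla_cH\ne0$. Hence the set
$$
\{(z,c_1,\dots,c_\kappa):F(z,c_k)=0\text{ for all }k\}
$$
is covered by countably many smooth manifolds of dimension $4K+5+2\kappa$. This is less than $3\kappa$, so its projection to the space of centers is null.

(c) Here $K\ge2$. Start with unit weights on a regular $K$-gon $x_1,\dots,x_K$, and let $g$ be the rotation that advances it by one vertex. Perturb the positions and weights of the first $K-1$ scatterers, keeping the last one fixed.

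The derivative of $m_c(\nu)-m_c(g\nu)$ in any direction has the form $\sum_j\psi_c(x_j)\beta_j(c)$, with each $\beta_j$ affine. By linear independence of exponentials with polynomial coefficients, it vanishes for all $c$ only if all $\beta_j$ vanish. In that case, the variation of each scatterer is the rotated variation of its predecessor. Since one scatterer is fixed, all variations are zero.

The $4K-4$ partial derivatives are thus linearly independent analytic functions of $c$. For almost every choice of $\kappa\le4K-5$ centers, the Jacobian has rank $\kappa$. The implicit function theorem gives arbitrarily small nonzero perturbations that solve the moment equations. Such a perturbation is not invariant under $g$, because the fixed scatterer would determine all the others.

(d) For $y=(y_1,\dots,y_K)$ on the unit sphere of $(\mathbb R^2)^K$, let $\nu_y=K^{-1}\sum_j\delta_{(y_j,j)}$. The half-turn about the third axis maps $\nu_y$ to $\nu_{-y}\ne\nu_y$. The difference between their moment vectors is a continuous odd map $S^{2K-1}\to\mathbb R^\kappa$. It has a zero by the Borsuk–Ulam theorem. ∎

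Part (a) and Lemma 1 show that no finite set of fixed centers yields the consistency asserted in [1], even if symmetric scenes are excluded. Part (b) gives a valid replacement for asymmetric scenes in $\mathcal S_K$, and part (a) shows that its leading constant cannot be improved. We have not optimized $C$, so parts (c) and (d) are the informative lower bounds for moderate $K$.

## 4. Registration with adaptive centers

The implementation in [1] chooses its centers from the data. It uses all points of a sparse cloud and applies $k$-means to a denser one. We study such rules at the population level.

A *placement rule* assigns to each $\nu\in\mathcal S_K$ an unordered $\kappa$-tuple of centers and a positive definite matrix $A$. Ghosts are defined by (1), with the choices made for $\nu$ used on both sides. The rule is *continuous* if these choices vary continuously with the positions and weights.

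**Theorem 2 (One adaptive moment per scatterer).**

*(a) Every continuous rule with $\kappa<K$ admits a scene in $\mathcal S_K$ with a ghost. If $\kappa\le K-2$, the scene can be chosen asymmetric.*

*(b) If $A=aI_3$ with $a>0$ and the $K$ centers are the scatterer positions, no scene in $\mathcal S_K$ has a ghost.*

*(c) Fix $A=aI_3$ with $a>0$, and let $5\le\kappa<K$. Some asymmetric scene in $\mathcal S_K$ has a unique optimal set of $\kappa$ weighted $k$-means centers, which is not coplanar, and has a ghost for these centers.*

*Proof.* (a) Let $z_j=j-(K+1)/2$. Place scatterers on the first axis at $p_j=z_j+\delta_j$, with weights $w_j=1/K+\varepsilon_j$. Impose
$$
\delta_{K+1-j}=\delta_j,\qquad \varepsilon_{K+1-j}=-\varepsilon_j.
$$
The parameter $y=(\delta,\varepsilon)$ ranges over a vector space of dimension $K$, and small $y$ defines a scene $\nu_y$. The half-turn $g$ about the third axis satisfies $g\nu_y=\nu_{-y}$. This differs from $\nu_y$ when $y$ is small and nonzero.

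Write $a=A_{11}$ and $\lambda=2(Ac)_1$. Then
$$
m_c(\nu_y)-m_c(g\nu_y)=2\lambda e^{-c^\top Ac}\,G_{y,a}(\lambda^2),
$$
where
$$
G_{y,a}(x)=\sum_jw_je^{-ap_j^2}\frac{\sinh(p_j\sqrt x)}{\sqrt x}.
$$
This function is entire in $x$, and $G_{0,a}\equiv0$. Its derivative $\dot G_y$ at the origin in the direction $y$ satisfies
$$
\lambda\dot G_y(\lambda^2)=\sum_je^{-az_j^2}\Big(\varepsilon_j+\frac{\delta_j}{K}(\lambda-2az_j)\Big)e^{\lambda z_j}. \tag{9}
$$
A nonzero sum of $K$ real exponentials with affine coefficients has at most $2K-1$ real zeros, counted with multiplicity [13, Part V, Problem 75]. If $\dot G_y$ had $K$ zeros in $[0,\infty)$, then (9) would have at least $2K+1$ real zeros, forcing $y=0$. Hence the functions $\dot G_y$ solve every Hermite interpolation problem with $K$ nodes in $[0,\infty)$.

Let $x_1(y)\le\dots\le x_\kappa(y)$ be the values of $\lambda^2$ at the centers chosen for $\nu_y$. These values and $a(y)$ are continuous. Since nodes may coincide, we use divided differences and define
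$$
\Psi(y)=\big(G_{y,a(y)}[x_1(y),\dots,x_k(y)]\big)_{k=1}^\kappa.
$$
These divided differences are smooth jointly in $y$, $a$ and the nodes, and they vanish when $y=0$. Therefore $\Psi$ is continuous and
$$
\Psi(y)=\Lambda y+o(\|y\|)
$$
for a linear map $\Lambda$. The interpolation property shows that $\Lambda$ is surjective.

Since $\kappa<K$, there is a unit vector $y_0\in\ker\Lambda$. Let $\Lambda^+$ be the right inverse whose range is orthogonal to this kernel. For small $t>0$, the map
$$
v\longmapsto v-\Psi(ty_0+\Lambda^+v)
$$
is $o(t)$ uniformly on the ball $\|v\|\le t$, so it maps that ball into itself. Brouwer's theorem gives a fixed point, and hence a nonzero $y$ with $\Psi(y)=0$. By Newton's interpolation formula, $G_{y,a(y)}$ vanishes at every node. Thus $g$ is a ghost.

If $\kappa\le K-2$, apply the same argument to $K-1$ collinear scatterers of total weight $1/3$, together with a scatterer of weight $2/3$ at $(0,0,1)$. The last scatterer contributes nothing to the moment difference. Any symmetry fixes it and preserves the first axis, so that symmetry is $\mathrm{Id}$ or $g$. The resulting scene is therefore asymmetric.

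(b) We use the inner product underlying kernel correlation [3, 5]:
$$
\langle\nu,\nu'\rangle=\iint e^{-a\|p-p'\|^2}\,\nu(dp)\,\nu'(dp').
$$
It is positive definite on finitely supported signed measures and invariant under rigid motions. Suppose that the moments of $g\nu$ and $\nu$ agree at every $p_i$. Multiplying these equations by $w_i$ and summing gives $\langle g\nu,\nu\rangle=\langle\nu,\nu\rangle$. Since $\|g\nu\|=\|\nu\|$, it follows that $\|g\nu-\nu\|^2=0$.

(c) Let $g$ again be the half-turn about the third axis. Choose a non-coplanar set $P$ consisting of two pairs $\{c_1,gc_1\}$ and $\{c_2,gc_2\}$, together with $\kappa-4$ points of that axis, including the origin. Give $c_k$ weight $1+t_k$, give $gc_k$ weight $1-t_k$, and give the other nonzero points weight one.

Replace the origin by a cluster of $K-\kappa+1\ge2$ scatterers, with diameter $\epsilon$ and weighted centroid at the origin. Give them fixed distinct weights greater than two. Place them on a line through the origin that is not an axis of any of the finitely many nontrivial rotational symmetries of $P$.

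By isotropy, $D(c):=m_c(\nu)-m_c(g\nu)$ satisfies $D(gc)=-D(c)$. Hence $D$ vanishes on $P$ as soon as $D(c_1)=D(c_2)=0$. These two equations are affine in $(t_1,t_2)$. Their coefficient matrix is the Gram matrix of $\delta_{c_1}-\delta_{gc_1}$ and $\delta_{c_2}-\delta_{gc_2}$, which is invertible. Their constant terms tend to zero with $\epsilon$. They therefore have a solution with $t_1,t_2\to0$.

The centers $P$ have $k$-means cost $O(\epsilon^2)$. For small $\epsilon$, an optimal set must consequently have one center near each point of $P$. The centroids of the resulting clusters are exactly the points of $P$, so $P$ is the unique optimum.

Finally, a symmetry fixes every scatterer of the small cluster, because their weights are unique. It is thus a rotation about the chosen line that preserves $P$, and so it is the identity. After normalization, the scene is asymmetric and $g$ is a ghost. ∎

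## 5. Conclusions

Identifying the pose of every scene of $K$ weighted scatterers takes $(4+o(1))K$ fixed Gaussian moments with a common width. To leading order, this is one moment for each parameter of the scene, although only six pose parameters are sought. Continuous adaptation lowers the requirement to exactly $K$ for isotropic kernels. In this sense, the noiseless population form of the sparse-cloud rule in [1] is optimal, while its $k$-means compression can create wrong poses with zero loss.

These results concern exact identification of all scenes at once. The constructed scenes are close to symmetric ones, and we make no claim that typical radar scenes have ghosts. Two questions remain open. The first is whether the term $O(K^{2/3})$ can be replaced by a constant for every placement, as it can for almost every placement. The second is where the optimum over all fixed continuous kernels lies between $2K$ and $4K+6$.
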